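# Feasibly Fair Multiple Objective Optimization in O(M log M) Min-Max Steps, without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kizilkale showed that a sequential algorithm reaches a Pareto efficient and "feasibly fair" point of $M$ objectives within $2M^2$ optimization steps, if the objectives are continuous and strictly quasi-convex on a compact convex domain. We remove the convexity assumptions and determine the number of steps to leading order. For lower semicontinuous objectives on any compact domain, a deterministic algorithm finds such a point with at most $M\lceil\log_2M\rceil+1$ min-max subproblems. One inequality in the definition of envy has to be read strictly, which changes nothing under the original assumptions. Every always-correct algorithm, randomized or not, that sees the problem only through a solver for these subproblems needs $M\log_2M-O(M)$ of them in the worst case, if the solver may return any minimizer. In the same model, $\Omega(M\log M)$ are needed even for linear objectives on a polytope. Under the original strict assumptions we also show that the exact worst case of the original algorithm is $M$ iterations.

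## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)=(f_1(x),\dots,f_M(x))\quad\text{subject to } x\in Z, \tag{1}$$

and regard $f_i$ as the cost of agent $i$. Inequalities between vectors are componentwise. A point $x\in Z$ is Pareto efficient if no $y\in Z$ has $f(y)\le f(x)$ and $f(y)\neq f(x)$. We use three sets of assumptions, each stronger than the one before.

- **(A)** $Z$ is nonempty and compact, and each $f_j:Z\to\mathbb R$ is lower semicontinuous. This includes all finite domains.
- **(B)** In addition, $Z\subset\mathbb R^n$ is convex, and each $f_j$ is continuous and semistrictly quasi-convex. That is, $f_j(z)\le\max(f_j(x),f_j(y))$ for $z$ strictly between $x$ and $y$, with strict inequality if $f_j(x)\ne f_j(y)$. This includes continuous convex objectives.
- **(C)** In addition, the inequality is strict whenever $x\neq y$ (strict quasi-convexity).

Kizilkale [1] showed under (C) that a cyclic algorithm reaches a Pareto efficient and feasibly fair point in at most $2M^2$ iterations. From a point with cost vector $u$, the iteration for agent $i$ solves

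$$\text{Minimize } f_i(x)\quad\text{subject to } x\in Z,\quad f_j(x)\le\max(f_i(x),u_j)\ \text{ for all } j, \tag{2}$$

and moves to the minimizer if this lowers $f_i$. We write this step in epigraph form. For thresholds $a\in[-\infty,\infty)^M$ let

$$Q(a):\qquad\text{Minimize } t\quad\text{subject to } x\in Z,\quad f_j(x)\le\max(t,a_j)\ \text{ for all } j.$$

A *call* returns the optimal value $\tau(a)$ and some $x\in Z$ that satisfies the constraints with $t=\tau(a)$. The value $-\infty$ means $f(x)\le a$. Under (A) such an $x$ exists, because the feasible sets for $t>\tau(a)$ are nonempty, compact and nested. Under (B), step (2) is equivalent to a call (Lemma 8).

Our main result is that under (A) the problem takes $M\log_2M\pm O(M)$ calls. Theorem 1 gives a deterministic algorithm with at most $\log_2M!+2M$ calls. Theorem 2 shows that $\log_2M!-M$ are necessary with a black-box solver, even with randomization. Theorem 3 shows that the order $M\log M$ is still necessary under (B).

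The closest earlier work is on lexicographic min-max optimization, which was studied for quasi-convex problems by Behringer [2]. The usual methods for convex problems [3, 4] alternate a min-max problem with a search for the objectives that cannot be improved. Testing these objectives one at a time takes order $M^2$ subproblems in the worst case. For general domains, Dubois and Fortemps [5] compute "discrimin" optima by repeatedly fixing a minimal set of such objectives. Our algorithm follows that scheme, and locates the objectives by binary search, a standard way to find a minimal set with a monotone property [6]. We have not found the resulting bound, or either of the lower bounds, in the literature.

There are methods with only $M$ subproblems, but they need a stronger solver. Some read off dual multipliers, as in [7] for linear programs. Others minimize the $k$-th largest cost or the sum of the $k$ largest costs [8, 9, 10], which can be much harder than $Q(a)$. For example, let $Z$ consist of the indicator vectors of the vertex covers of a graph, with $f_j(x)=x_j$. Then $Q(a)$ is solvable in linear time, while these methods compute a minimum vertex cover.

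Section 2 fixes the notion of fairness, Section 3 gives the algorithm, and Section 4 proves the upper and lower bounds.

## 2 Fairness

### 2.1 Feasible Envy

The idea of [1] is to count envy only when something can be done about it.

**Definition 1.** *Feasible Envy. Let $x\in Z$ and $u=f(x)$. Agent $i$ feasibly envies agent $j$ at $x$ if $u_i>u_j$ and some $y\in Z$ satisfies*

$$f_i(y)<u_i,\qquad f_j(y)<u_i,\qquad f_k(y)\le u_k\ \text{ for all } k\ne i,j.$$

*The point $x$ is feasibly fair if no agent feasibly envies another.*

This is close to Hammond's equity principle [11]. The condition used in [1, proof of Lemma 5] has $f_j(y)\le u_i$ in the middle. Under (B) the two versions agree, since we may replace $y$ by a point of the segment from $x$ to $y$ that is close to $x$.

Without convexity the strict version is needed. Suppose that the only cost vectors are $(0,1)$ and $(1,0)$, as with the indivisible cherry of [1]. The weak version makes both points unfair. Definition 1 makes both fair, which is the verdict intended there.

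### 2.2 Stable Points

Our algorithm achieves a stronger property. Let $u^{(i)}$ be $u$ with its $i$-th entry replaced by $-\infty$.

**Definition 2.** *Stability. A point $x\in Z$ with $u=f(x)$ is stable if $\tau(u^{(i)})=u_i$ for every $i$. Equivalently, there are no $i$ and $y\in Z$ such that*

$$f_i(y)<u_i,\qquad\text{and for every } j,\quad f_j(y)\le u_j\ \text{ or }\ f_j(y)<u_i. \tag{3}$$

These are the discrimin optima of [5], described through $Q$.

**Lemma 1.** *A stable point is Pareto efficient and feasibly fair. Under (B) it is also min-max fair: whenever $y\in Z$ and $f_i(y)<u_i$, some $j$ has $f_j(y)>u_j\ge u_i$.*

*Proof.* A Pareto improvement satisfies (3) for some $i$, and so does a witness of feasible envy. Now assume (B). Suppose that $f_i(y)<u_i$ and that $f_j(y)\le u_j$ for all $j$ with $u_j\ge u_i$. Take $z$ strictly between $x$ and $y$ and close to $x$. Semistrict quasi-convexity gives $f_i(z)<u_i$, and $f_j(z)\le u_j$ when $u_j\ge u_i$. Continuity gives $f_j(z)<u_i$ when $u_j<u_i$. So $z$ satisfies (3), a contradiction. □

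## 3 The Algorithm

The algorithm keeps a set $F$ of free agents. Every other agent $j$ has already been given its final cost $c_j$. Each round computes the lowest common bound $\mu$ on the costs of the free agents. It then finds the shortest initial segment of $F$ that can be left at $\mu$ while all other free agents go strictly below $\mu$. The last agent of this segment is fixed.

For $V\subseteq F$ define thresholds by

$$a(V)_j=\begin{cases}c_j& j\notin F,\\ \mu& j\in V,\\ -\infty& j\in F\setminus V.\end{cases}$$

Call $V$ *sufficient* if $\tau(a(V))<\mu$. One call decides this.

---

**Algorithm 1** Fair Optimization by Prefix Search

*Input:* a problem of the form (1).
*Output:* a stable point $x$.
*Initialize:* $F=\{1,\dots,M\}$.

Repeat $M$ times:

1. Solve $Q(a(\emptyset))$. Let $\mu$ be its value and $x$ the returned point.
2. By binary search, find the smallest $i\in F$ such that $\{j\in F:j\le i\}$ is sufficient.
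3. Set $c_i=\mu$ and remove $i$ from $F$.

Return the last $x$.

---

Without convexity the epigraph form matters. If the cost vectors are $(10,0)$ and $(1,2)$, step (2) never leaves the first one, which is not feasibly fair.

## 4 Analysis

### 4.1 The Upper Bound

Assume (A). Let $F_k,\mu_k,i_k$ be the free set, the value and the chosen agent of round $k$.

**Lemma 2.** *Every round is well defined, and $\mu_1\ge\dots\ge\mu_M$. If $\mu_{k+1}=\mu_k$, then $i_{k+1}<i_k$.*

*Proof.* Each $\mu_k$ is finite, because $F_k\neq\emptyset$. Suppose inductively that $\mu_1\ge\dots\ge\mu_k$. Then $c_j\ge\mu_k$ for $j\notin F_k$. Hence $V$ is sufficient in round $k$ exactly when some $y\in Z$ satisfies

$$f_j(y)\le c_j\ \ (j\notin F_k),\qquad f_j(y)\le\mu_k\ \ (j\in V),\qquad f_j(y)<\mu_k\ \ (j\in F_k\setminus V). \tag{4}$$

The point from step 1 shows that $F_k$ is sufficient. The empty set is not, by the definition of $\mu_k$. Supersets of sufficient sets are sufficient, so the binary search is valid.

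Let $k<M$, and let $y$ satisfy (4) for $V=\{j\in F_k:j\le i_k\}$. Then $y$ is feasible with $t=\mu_k$ in step 1 of the next round, so $\mu_{k+1}\le\mu_k$. If equality holds, $y$ shows that $\{j\in F_{k+1}:j<i_k\}$ is sufficient in round $k+1$. This set is therefore nonempty, and $i_{k+1}<i_k$. □

**Lemma 3.** *The output $x$ satisfies $f(x)=c$ and is stable.*

*Proof.* We first show that no pair $i,y$ satisfies (3) with $c$ in place of $u$. Suppose that one does, and let $i=i_k$, so that $c_i=\mu_k$.

- If $j\notin F_k$, then $c_j\ge\mu_k$, so $f_j(y)\le c_j$.
- If $j\in F_k$ and $j<i$, then $c_j\le\mu_k$, so $f_j(y)\le\mu_k$.
- If $j\in F_k$ and $j>i$, then $c_j<\mu_k$ by Lemma 2, so $f_j(y)<\mu_k$.

Also $f_i(y)<\mu_k$. By (4), the set $\{j\in F_k:j<i\}$ is sufficient in round $k$. This is impossible if the set is empty, and otherwise contradicts the choice of $i_k$.

Step 1 of the last round gives $f(x)\le c$. Taking $y=x$ above shows that $f(x)=c$, and stability follows. □

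**Theorem 1.** *Under (A), Algorithm 1 returns a Pareto efficient and feasibly fair point after at most*

$$\sum_{m=1}^M\bigl(1+\lceil\log_2m\rceil\bigr)\ \le\ \min\bigl\{M\lceil\log_2M\rceil+1,\ \log_2M!+2M\bigr\}$$

*calls, whichever minimizers the solver returns. Under (B) the point is min-max fair.*

*Proof.* The properties of the point follow from Lemmas 1 and 3. A round with $m$ free agents makes one call in step 1. It makes at most $\lceil\log_2m\rceil$ calls in step 2, since $F$ is known to be sufficient. The sum equals $M\lceil\log_2M\rceil+M+1-2^{\lceil\log_2M\rceil}$, and its $m$-th term is at most $2+\log_2m$. □

### 4.2 A Matching Lower Bound

A *black-box algorithm* learns about the instance only through calls. It may choose arbitrary thresholds, adaptively and at random. It must return a Pareto efficient and feasibly fair point with probability one, whichever minimizers the solver returns. We do not require the point to be stable.

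In all our instances $f_j(x)=x_j$, and $Z$ is an upward closed subset of a known cube $[0,R]^M$. So the feasible point $(R,\dots,R)$ is known in advance. Given $a$, put

$$\gamma_j(t)=\min(R,\max(t,a_j)),\qquad T=\{t\in\mathbb R:\gamma(t)\in Z\}.$$

Then $\tau(a)=\inf T$, and our solver returns $\gamma(\tau(a))$. Its reply is therefore determined by $a$ and $T$. If $a=u^{(i)}$, the returned point also solves (2), so the lower bounds apply to that step as well.

Let $M\ge2$. Put $\lambda_k=M^{M-k}$ for $k\le M$, $\lambda_{M+1}=0$ and $R=\lambda_1$. For a permutation $\pi$ of the agents define

$$D_l=\Bigl\{x\in[0,R]^M:\ x_{\pi(h)}\ge\lambda_h\text{ for } h\le l,\quad \sum_jx_j\ge\sum_{h\le l}\lambda_h+(M-l)\lambda_{l+1}\Bigr\},$$

and let $Z_\pi=D_1\cup\dots\cup D_M$. Define $u^*\in D_M$ by $u^*_{\pi(k)}=\lambda_k$. An order that must be discovered from its beginning also appears in the hidden permutation game of [12], although we use no result from there.

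**Lemma 4.** *The only Pareto efficient and feasibly fair point of $Z_\pi$ is $u^*$.*

*Proof.* Let $x\in D_l$ be such a point. Let $w$ agree with $u^*$ at $\pi(1),\dots,\pi(l)$ and equal $\lambda_{l+1}$ elsewhere. Then $w\ge u^*$ and $\sum_j x_j\ge\sum_j w_j$.

Suppose that $x_j<w_j$ for some $j$. Then $w_j=\lambda_{l+1}$, and some $i$ has $x_i>w_i\ge\lambda_{l+1}$. Moving a small amount from $x_i$ to $x_j$ keeps the point in $D_l$, so $i$ feasibly envies $j$. This contradiction shows that $x\ge w\ge u^*$. Efficiency gives $x=u^*$. □

Fix a call and a position $k$. For each agent $j$, the set $I_{jk}=\{t:\gamma_j(t)\ge\lambda_k\}$ is $\mathbb R$ or $[\lambda_k,\infty)$. Divide the agents other than $\pi(1),\dots,\pi(k-1)$ into at most two *groups* according to $I_{jk}$.

**Lemma 5.** *If the group of $\pi(k)$ has at least two members, the reply is determined by this group and $\pi(1),\dots,\pi(k-1)$.*

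*Proof.* These data decide, for every $t$, whether $\gamma(t)\in D_1\cup\dots\cup D_k$. Suppose that $\gamma(t)\in D_l$ with $l>k$. Then $\gamma(t)\ge0$ and $\gamma_{\pi(h)}(t)\ge\lambda_h$ for $h\le k$. A second member $j$ of the group also has $\gamma_j(t)\ge\lambda_k$. Since $\lambda_k\ge(M-k)\lambda_{k+1}$, it follows that $\gamma(t)\in D_k$. So the data determine $T$. □

**Theorem 2.** *For $M\ge2$, every black-box algorithm for the problems satisfying (A) makes at least $\log_2M!-M$ calls in expectation on some instance.*

*Proof.* Choose $\pi$ uniformly at random. Fix the random choices of the algorithm; almost surely they give a correct output for every $\pi$.

We produce the replies by asking questions about $\pi$. Suppose that $\pi(1),\dots,\pi(k-1)$ are known when a call is made. Ask which group contains $\pi(k)$. If that group is a singleton, $\pi(k)$ is now known, and we repeat at position $k+1$ with the same call. Otherwise we stop, and Lemma 5 supplies the reply. Once all of $\pi$ is known, no questions are needed.

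When the algorithm halts, process one extra call whose threshold vector is the output. By Lemma 4 this vector is $u^*$, so it gives only singleton answers and reveals the rest of $\pi$. In total there are $M$ singleton answers, and at most one other answer for each real call. If the algorithm makes $N$ calls, we therefore ask at most $N+M$ questions.

Condition on $\pi(1),\dots,\pi(k-1)$. The simulation before position $k$ is then fixed, and $\pi(k)$ is uniform on $M-k+1$ agents. The questions at position $k$ form a binary decision tree that identifies $\pi(k)$. Its average depth is at least $\log_2(M-k+1)$. Summing over $k$ gives $\mathbb EN+M\ge\log_2M!$. □

The proof also covers calls with additional hard constraints $f_j(x)\le b_j$. Replace $\gamma_j$ by $\min(b_j,\gamma_j)$. Now $I_{jk}$ may also be empty, so there are at most three groups, and the bound becomes $\log_3M!-M$.

### 4.3 A Lower Bound for Linear Problems

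Let $S_1,\dots,S_r$ be an ordered partition of the agents into *levels*. In this subsection and the next, $\lambda_l=r+1-l$, $R=r+1$, and $u^*_j=\lambda_l$ for $j\in S_l$. For $\varepsilon>0$ define

$$G_l(x)=\sum_{h<l}\varepsilon^h\sum_{j\in S_h}(x_j-\lambda_h)\ -\ \varepsilon^l\sum_{j\in S_l}\max(0,\lambda_l-x_j),$$

$$P_\varepsilon=\{x\in[0,R]^M:\ G_l(x)\ge0\text{ for } l=1,\dots,r\}.$$

Each $G_l$ is concave, piecewise linear and nondecreasing. So $P_\varepsilon$ is a polytope, upward closed in the cube, and it contains $u^*$. The constraint $G_h\ge0$ gives, for $x\in P_\varepsilon$,

$$x=u^*\text{ on } S_1\cup\dots\cup S_{h-1}\quad\Longrightarrow\quad x\ge u^*\text{ on } S_h. \tag{5}$$

**Lemma 6.** *The only Pareto efficient and feasibly fair point of $P_\varepsilon$ is $u^*$.*

*Proof.* Let $x\neq u^*$ be efficient. Then $x_j<u^*_j$ for some $j$. Choose such a $j\in S_l$ with $l$ minimal. By (5), there are $h<l$ and $i\in S_h$ with $x_i>\lambda_h$.

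Decrease $x_i$ by $\delta$ and increase $x_j$ by $\varepsilon^{h-l}\delta$, where $\delta>0$ is so small that they remain above $\lambda_h$ and below $\lambda_l$, respectively. For $k\ge l$ the value of $G_k$ is unchanged. For $k<l$ it is nonnegative, because the new point is at least $u^*$ on all levels before $l$. So the new point is feasible, and $i$ feasibly envies $j$ at $x$. □

It suffices to consider thresholds in $[0,R]^M$. Lowering an entry that exceeds $R$ to $R$ does not change $\gamma$. If $a$ has negative entries, its set $T$ is found by raising them to zero and intersecting the resulting set with $[0,\infty)$.

**Lemma 7.** *Let $a\in[0,R]^M$, and let $S_h$ be the first level on which $a$ differs from $u^*$. If $a_j<\lambda_h$ for some $j\in S_h$, then $\tau(a)=\lambda_h$. Otherwise, and also if $a=u^*$, we have $\tau(a)=-\infty$ for all sufficiently small $\varepsilon$.*

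*Proof.* In the first case $\gamma(\lambda_h)\ge u^*$, while $\gamma(t)$ violates (5) for $t<\lambda_h$. In the second case $G_l(a)=0$ for $l\le h$. For $l>h$ we have $G_l(a)=\varepsilon^h(\sigma+O(\varepsilon))$, where $\sigma=\sum_{j\in S_h}(a_j-\lambda_h)>0$. So $a\in P_\varepsilon$ for small $\varepsilon$. The case $a=u^*$ is clear. □

We call the replies described in Lemma 7 the *limiting replies*.

**Theorem 3.** *Every black-box algorithm for linear objectives on polytopes has worst-case expected number of calls $\Omega(M\log M)$.*

*Proof.* Let $s=\lfloor\sqrt M\rfloor\ge7$ and $r=s$. Choose the partition uniformly subject to $|S_1|=\dots=|S_{s-1}|=s$. Suppose that the expected number of calls is at most $q<\infty$ on every instance.

*Passing to the limit.* Let $N_\nu$ be the number of calls on $P_{1/\nu}$, for $\nu=1,2,\dots$. Let $N$ be the number of calls when the algorithm receives the limiting replies. For a fixed partition and fixed random choices, every finite initial part of the limiting run agrees with the run on $P_{1/\nu}$ for all large $\nu$. So $N\le\liminf N_\nu$, and Fatou's lemma gives $\mathbb EN\le q$. In particular the limiting run halts almost surely, and by Lemma 6 it outputs $u^*$. We fix random choices for which this holds for every partition, and bound $\mathbb EN$ from below.

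*Stages.* Say that a call *matches* level $l$ if $a=u^*$ on $S_1\cup\dots\cup S_l$. Every call matches level $0$. Append the output as an extra call, which matches every level. For $1\le p\le\lfloor s/4\rfloor$, *stage* $p$ begins with the first call matching level $2p-2$. It ends just before the first call matching level $2p$, which we name its *closing call*. The stages are disjoint, possibly empty, and do not contain the extra call.

Fix $p$ and condition on $S_1,\dots,S_{2p-2}$. This determines the replies to all calls that do not match level $2p-2$, and hence the first call that does. We ignore the former calls from now on. The sets $X=S_{2p-1}$ and $Y=S_{2p}$ are uniformly random disjoint $s$-subsets of the set $W$ of remaining agents. The size $m=|W|$ satisfies $s^2/2\le m\le(s+1)^2$.

Each call of the stage has one of four *outcomes*: its first differing level is $X$ or $Y$, and on that level it does or does not have an entry below $u^*$. The outcome determines the reply. For a call $a$ let $A=\{j\in W:a_j=\lambda_{2p-1}\}$. Let $V$ be the intersection of the sets $A$ over all calls that match level $2p-1$, up to and including the closing call. Then

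$$X\subseteq V,\qquad Y\cap V=\emptyset.$$

*The set $V$ is usually small.* Condition on $X$ as well. This decides whether a call matches level $2p-1$, and decides its outcome if it does not. If it does, its outcome and whether it is the closing call depend only on $Y\setminus A$. Indeed, entries below $\lambda_{2p}$ lie outside $A$, and the call is closing exactly when $Y\setminus A$ has $s$ elements, all with $a_j=\lambda_{2p}$.

We can therefore run the stage by revealing whether an agent belongs to $Y$ only when it leaves the running intersection of the sets $A$. After the closing call we reveal the agents of $V\setminus X$. Each agent to be revealed is chosen using earlier revelations only. So the resulting sequence is a uniformly random arrangement of $s$ members of $Y$ in $m-s$ places. If $|V|>3s$, its last $2s$ places contain no member of $Y$. Hence

$$\Pr(|V|>3s)\le\Bigl(1-\frac s{m-s}\Bigr)^{2s}\le e^{-2s^2/(s+1)^2}<\frac14 .$$

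*A small $V$ takes many calls.* Now let $X$ be random again, and put $K=\lfloor\frac s2\log_2\frac s6\rfloor$. The sequence of outcomes of the stage determines its calls and its closing call, and therefore determines $V$. There are fewer than $4^K/3$ sequences of length less than $K$. A fixed set of at most $3s$ agents contains $X$ with probability at most $(3s/m)^s\le(6/s)^s$. Thus

$$\Pr(|V|\le3s\text{ and the stage has fewer than } K\text{ calls})\le\frac{4^K}3\Bigl(\frac6s\Bigr)^s\le\frac13 .$$

So each stage has at least $K$ calls with probability greater than $1/3$, and

$$q\ \ge\ \frac K3\Bigl\lfloor\frac s4\Bigr\rfloor=\Bigl(\frac1{48}-o(1)\Bigr)M\log_2M.\qquad\square$$

### 4.4 The Cyclic Algorithm

We now return to the algorithm of [1], which behaves very differently under (B) and (C).

**Lemma 8.** *Assume (B), and let $u=f(x)$ with $x\in Z$. Then the minimum in (2) is $\tau(u^{(i)})$. It is attained on the segment from $x$ to any minimizer of $Q(u^{(i)})$.*

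*Proof.* A feasible point $z$ of (2) is feasible in $Q(u^{(i)})$ with $t=f_i(z)$. Conversely, let $y$ solve $Q(u^{(i)})$ with value $\tau$. Since $f_i(y)\le\tau\le f_i(x)$, some $z$ on the segment has $f_i(z)=\tau$. Quasi-convexity gives $f_j(z)\le\max(\tau,u_j)$ for all $j$, so $z$ is feasible in (2). □

**Theorem 4.** *Let $M\ge2$.*

*(a) Under (C), the cyclic algorithm reaches its final point within $M$ iterations, and this point is stable. Some instances need $M$ iterations.*

*(b) For linear objectives on a polytope and a suitable choice of minimizers, it can need $M^2-M+1$ iterations to reach a Pareto efficient and feasibly fair point.*

*Proof.* (a) Let $\mu=\min_Z\max_jf_j$. The minimizer $x^*$ is unique, since the midpoint of two minimizers would be strictly better. The output of Algorithm 1 is a minimizer, so $x^*$ is stable.

By Lemma 8, every step (2) has value at most $\mu$. So $u_i\le\mu$ after the step of agent $i$, and no later step raises $u_i$ above $\mu$. After $M$ iterations the point is therefore $x^*$, and it stays there.

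For sharpness take $Z=[0,2]$ and start at $0$. Give the agent visited last the cost $(x-2)^2$, and all others the cost $x^2$. Nothing moves in the first $M-1$ iterations, while $x^*=1$.

(b) Take $P_\varepsilon$ with $r=M$, $S_l=\{M+1-l\}$ and the solver of Section 4.2. Number the agents in the order in which they are visited, and start at $(R,\dots,R)$. Choose $\varepsilon$ so small that the finitely many calls below receive their limiting replies. Put $\lambda_0=R$.

We claim that at the start of pass $p$ the agents $j\le M+1-p$ have cost $\lambda_{p-1}$, and the others have cost $u^*_j$. This holds for $p=1$. By Lemma 7, during pass $p$ each agent $j<M+1-p$ moves its own cost to $0$. The step of agent $M+1-p$ then sets its cost, and the costs of all earlier agents, to $\lambda_p$. The remaining steps change nothing, which proves the claim.

So $u^*$ is first reached in the first iteration of pass $M$, and Lemma 6 applies. □

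The proof of (a) also shows that under (C) the first call of Algorithm 1 already returns the final point.

### 4.5 Feasibility Tests

In [1] each step is to be solved by bisection. It is therefore natural to count *tests*, which for given $c$ either find $x\in Z$ with $f(x)\le c$ or report that there is none. One bisection over $L$ possible values uses about $\log_2L$ tests. At that resolution the whole problem costs about as much as $M$ bisections. The proof tests in blocks, as in Hwang's group testing method [13].

**Theorem 5.** *Assume (A), let a point of $Z$ be given, and suppose that $0\le f_j\le L\eta$ for all $j$, where $\eta>0$ and $L$ is a positive integer. Then $M(\lceil\log_2L\rceil+2)$ tests suffice to find a point whose cost vector $u$ satisfies*

$$\tau(u^{(i)})>u_i-\eta\qquad\text{for every } i.$$

*If the costs are integers and $\eta=1$, this point is stable. In that case every algorithm using only tests needs at least $M\log_2(L+1)$ of them in the worst case, even to find a Pareto efficient point.*

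*Proof.* Keep an integer vector $c$, initially $(L,\dots,L)$, and a point $x$ with $f(x)\le\eta c$. The *move* $(\ell,j)$ sets $c_j=\ell$. List the $ML$ moves with $0\le\ell<L$ in order of decreasing $\ell$.

While the list is nonempty, test the bounds obtained by making its next $L$ moves, or all remaining moves if there are fewer. If the test succeeds, make these moves and remove them from the list. Otherwise use at most $\lceil\log_2L\rceil$ further tests to find the first move at which feasibility is lost. Make and remove the moves before it. Then delete the failed move and all later moves of the same agent.

At most $M$ blocks succeed and at most $M$ fail, which gives the count.

Consider the final $c$ and $u=f(x)$. If $c_i=0$, then $\tau(u^{(i)})=u_i=0$. Otherwise the move $(c_i-1,i)$ failed at a vector $c'$ with

$$c'_i=c_i-1,\qquad c'_j\ge\max(c_j,c_i-1)\ \text{ for } j\ne i.$$

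A point $y$ feasible in $Q(u^{(i)})$ with $t\le u_i-\eta$ would satisfy $f(y)\le\eta c'$, which is impossible. For integer costs $\tau(u^{(i)})$ is an integer, so $\eta=1$ gives stability.

For the lower bound take $f(x)=x$ and $Z=\{x\in\{0,\dots,L\}^M:x\ge v\}$. Let a successful test return the largest grid point below its bounds. Then each test has two possible replies, and the only efficient point $v$ has $(L+1)^M$ possible values. □

## 5 Conclusion

For lower semicontinuous objectives on a compact domain, the number of black-box calls needed to find a Pareto efficient and feasibly fair point lies between $\log_2M!-M$ and $\log_2M!+2M$, with or without randomization. For linear objectives on polytopes, and more generally under (B), it is $\Theta(M\log M)$. Under strict quasi-convexity the bound $2M^2$ for the cyclic algorithm becomes exactly $M$. The leading constant under (B) remains open. Our lower bounds do not apply to solvers that return dual information or accept other objective functions.
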